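\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\dd}{\mathrm d}
\newcommand{\dai}{d_{\mathrm{AI}}}
\newcommand{\fro}[1]{\left\lVert #1\right\rVert_F}
\newcommand{\Gm}{\mathcal G}
\newcommand{\Cost}{\mathfrak C}

\title{Gap Halving on SPD Action Fibers:\\
Ordered Splitting and a Radius-Free Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
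\maketitle

\begin{abstract}
Among the determinant-one positive definite matrices with a prescribed action
\(PA=B\), exactly one is nearest to the identity in the affine-invariant
metric. \citet{li2026} computes this canonical controller by a gradient
iteration. Its contraction factor is about \(1-\sqrt2/D_0\) when the initial
distance \(D_0\) to the identity is large. We give an iteration whose factor
is \(1/2\): every step at least halves the optimality gap, for all dimensions,
all admissible data, and all feasible initializers. The constant is sharp for
this iteration. The proof writes the objective as an integral of
log-determinants along a Loewner-monotone curve, and uses the ordering to
obtain a global three-point inequality for a geometric-mean update.

Each step solves one monotone scalar equation. An explicit variant avoids that
equation and keeps an absolute linear rate. For \(d\times m\) actions it
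certifies controller error \(\varepsilon\) in
\(O(dm^2+m^3\log(2+D_0/\varepsilon))\) spectral-arithmetic operations, which
removes a factor of order \(D_0\) from the previous iteration bound. For
relative accuracy, the number of iterations does not depend on the data at
all. In contrast, gradient and momentum schemes with prescribed coefficients
can need polynomially many steps in \(D_0\) to halve the gap once.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Adaptive and quasi-Newton methods maintain a symmetric positive definite (SPD)
operator that is observed only through its action on a few vectors. Many
operators have the same action, so a selection rule is needed. Given
\(A,B\in\mathbb R^{d\times m}\) with \(1\le m<d\) and \(A^\top B\in\SPD^m\),
\citet{li2026} selects the least deformation of the identity in the
affine-invariant Riemannian metric (AIRM):
\begin{equation}
  P_\star=\operatorname*{arg\,min}
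  \left\{\tfrac12\fro{\log P}^2:\ P\succ0,\ PA=B,\ \det P=1\right\}.
  \label{eq:problem}
\end{equation}
The main computational result of that paper, its Theorem~7, concerns
Riemannian gradient descent on the feasible set. Write \(\Delta_k\) for the
objective gap after \(k\) steps, \(D_0=\dai(I,P_0)\), and
\(\psi(s)=s\coth s\) with \(\psi(0)=1\). The theorem gives
\begin{equation}
  \Delta_k\le\frac{D_0^2}{2}q_0^k,
  \qquad
  \dai(P_k,P_\star)\le D_0q_0^{k/2},
  \qquad
  q_0=1-\frac1{L_0},
  \qquad
  L_0=\psi(D_0/\sqrt2).
  \label{eq:old}
\end{equation}
For large \(D_0\) this means order \(D_0\log(D_0/\varepsilon)\) iterations.
A better initializer does not remove the dependence, because \(D_0\) is never
smaller than the optimal cost \(\Cost=\dai(I,P_\star)\). Moreover, the Hessian
at the solution can have condition number of order \(\Cost\).

We show that \eqref{eq:old} holds with \(q_0\) replaced by \(1/2\) for a
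different iteration. The free variable in \(PA=B\) is a Schur complement
\(S\). The corresponding Schur complement of \(P+tI\) is \(S+Z(t)\), where the
curve \(Z\) depends only on the data and increases in the Loewner order. Cut
this curve at \(t=e^\lambda\). The Lagrangian \(f_\lambda\) of the determinant
constraint then splits into a concave function of \(S\) and a concave function
of \(S^{-1}\). Linearizing both parts gives a closed-form update
\(\Gm_\lambda\), and the ordering of the two halves of the curve implies
\[
  f_\lambda(\Gm_\lambda(S))\le\tfrac12f_\lambda(S)+\tfrac12f_\lambda(T)
  \qquad\text{for all }S,T\succ0.
\]
No smoothness or curvature constant appears in this inequality.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=0.2em]
  \item \textbf{A universal contraction factor.}
  The gap in \eqref{eq:problem} is at least halved at every step
  (\cref{thm:main}). The observed decrease determines the gap within a factor
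  of two. From an explicit initializer,
  \(\dai(I,P_k)^2\le(1+3\cdot2^{-k})\Cost^2\) on every instance.

  \item \textbf{Total cost logarithmic in the radius.}
  A variant without root finding costs \(O(m^3)\) per round and has an
  absolute linear rate (\cref{thm:bracket}). Finishing with Newton steps gives
  \(O(\log(2+D_0)+\log\log(1/\varepsilon))\) iterations in total.

  \item \textbf{Sharpness and separation.}
  The factor \(1/2\) cannot be lowered for our iteration. To halve the gap,
  constant-step gradient descent can need \(\Omega(\Cost)\) steps, and momentum
  with prescribed coefficients can need \(\Omega(\Cost^{2/5})\) steps
  (\cref{prop:sharp}).
\end{enumerate}

The problem, its coordinates, and the active-subspace reduction are due to
\citet{li2026}. Surrogates that are linear in a matrix and its inverse were
used for the Karcher mean by \citet{zhang2017}. What is new here is the ordered
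splitting, the three-point inequality, and the resulting complexity bounds.

\paragraph{Organization.}
\Cref{sec:fiber} fixes coordinates and \cref{sec:splitting} states the
three-point inequality. \Cref{sec:solver} gives the solver,
\cref{sec:sharp} the lower bounds, and \cref{sec:recovery} an application to
nested secants. The proofs and a comparison table are in the appendices.

\section{Related Work}
\label{sec:related}

\paragraph{AIRM projection and secant updates.}
Projection onto totally geodesic SPD submanifolds is studied by
\citet{lim2004} and \citet{tumpach2024}. For submanifolds defined by an
involution, the projection is a geometric mean \citep{lim2004,koufany2026}.
Classical least-change secant updates also have closed forms, but they minimize
weighted norms or log-determinant divergences \citep{dennis1979,fletcher1991}.
For \eqref{eq:problem} itself, the only earlier complexity analysis we know is
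that of \citet{li2026}.

\paragraph{Geodesically convex optimization.}
General first-order bounds on Hadamard manifolds grow with the radius
\citep{zhangsra2016}, also for accelerated methods \citep{martinez2023}. In the
oracle model, nearly linear growth is unavoidable
\citep{hamilton2021,criscitiello2022}. The recent ellipsoid method of
\citet{hu2026} covers locally symmetric spaces, with a query bound polynomial
in dimension and radius. Curvature-free rates are known under horospherical
convexity \citep{criscitiello2025}, a property that we do not use.
\citet{hirai2023} prove that squared AIRM distance is self-concordant, and we
use their local Newton theorem in \cref{cor:newton}. Our solver uses the
matrices \(A,B\) directly, so the oracle lower bounds do not apply to it.

\paragraph{Majorization--minimization.}
\citet{zhang2017} majorizes the Karcher objective by
\(\tr(C_1X)+\tr(C_2X^{-1})+\text{const}\), minimizes this by a geometric mean,
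and proves asymptotic linear convergence with an instance-dependent factor.
Our update has the same form with different weights. Those weights come from
an integral representation of \(\log^2x\). \citet{weber2022} use a
representation of this kind to write squared AIRM distance as a difference of
convex functions. We claim neither device as new. The multiplier search in
\cref{sec:bracket} adapts the cutting-plane idea of \citet{kelley1960}, and the
momentum lower bound uses the classical Chebyshev argument.

\paragraph{Scope.}
We keep the model of \citet{li2026}: exact admissible actions, unstructured
SPD controllers, and exact spectral arithmetic. In that model a factorization
or matrix function of order \(r\) costs \(O(r^3)\), and a scalar elementary
function costs \(O(1)\).

\section{The SPD Action Fiber}
\label{sec:fiber}

The AIRM distance and geodesics are
\[
  \dai(X,Y)=\fro{\log(X^{-1/2}YX^{-1/2})},
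  \qquad
  X\#_\theta Y=X^{1/2}(X^{-1/2}YX^{-1/2})^\theta X^{1/2}.
\]
We write \(\#\) for \(\#_{1/2}\). Congruences are isometries, and
\(\tfrac12\dai(I,\cdot)^2\) is \(1\)-strongly geodesically convex. The matrix
\(X^{-1}\#Y\) is the unique SPD solution \(G\) of \(GXG=Y\)
\citep{bhatia2007}.

Put \(n=d-m\). Take a thin QR factorization \(A=UC\), extend \(U\) to an
orthogonal matrix \([U,V]\), and set \(M=U^\top BC^{-1}\) and
\(N=V^\top BC^{-1}\). Since \(A^\top B=C^\top MC\), we have \(M\in\SPD^m\).
From now on we work in the basis \([U,V]\), and \([\,\cdot\,]_{22}\) denotes the
lower right \(n\times n\) block. By the Schur criterion, the SPD solutions of
\(PA=B\) are
\begin{equation}
  P(S)=\begin{pmatrix}M&N^\top\\N&NM^{-1}N^\top+S\end{pmatrix},
  \qquad S\in\SPD^n.
  \label{eq:chart}
\end{equation}
The matrix \(P(S)\) is congruent to \(\diag(M,S)\) through a fixed unit
triangular matrix. Hence \(S\mapsto P(S)\) preserves distances and geodesics.
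Define
\[
  f(S)=\tfrac12\fro{\log P(S)}^2,
  \qquad
  y(S)=\log\det P(S)=\log\det M+\log\det S,
  \qquad
  f_\lambda=f-\lambda y.
\]
The function \(y\) is affine along geodesics, so every \(f_\lambda\) is
\(1\)-strongly geodesically convex on \(\SPD^n\).

Call \(S\) \emph{feasible} if \(y(S)=0\). Let \(S_\star\) be the unique
feasible minimizer of \(f\), so that \(P_\star=P(S_\star)\). Put
\(f_\star=f(S_\star)=\Cost^2/2\) and \(\Delta(S)=f(S)-f_\star\). Let \(g(S)\)
be the norm of the Riemannian gradient of \(f\) on the feasible set; this is
the residual norm of \citet{li2026}. If \(S\) is feasible and
\(\dai(I,P(S))\le D\), then
\begin{gather}
  \dai(S,S_\star)^2\le2\Delta(S),
  \label{eq:growth}\\
  \operatorname{Hess}f(S)\preceq\psi(D/\sqrt2)\operatorname{Id},
  \qquad
  g(S)^2\le2\psi(D/\sqrt2)\Delta(S).
  \label{eq:smooth}
\end{gather}
Inequality \eqref{eq:growth} follows from strong convexity. The bounds
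\eqref{eq:smooth} follow from Lemmas~1 and~2 and the descent inequality in
Theorem~7 of \citet{li2026}. We need \eqref{eq:smooth} only for the residual
rate and for \cref{cor:newton}.

\section{Ordered Splitting}
\label{sec:splitting}

\subsection{A three-point inequality}

The underlying principle holds for any ordered mixture of log-determinants.

\begin{theorem}[Ordered three-point inequality]
\label{thm:engine}
Let \(Z:(0,\infty)\to\SPD^n\) be nondecreasing in the Loewner order, let
\(\mu\) be a positive Borel measure on \((0,\infty)\), and let \(c>0\). Assume
that
\begin{equation}
  K^+(S)=\int_{(c,\infty)}(S+Z(t))^{-1}\dd\mu(t),
  \qquad
  K^-(S)=\int_{(0,c]}(S^{-1}+Z(t)^{-1})^{-1}\dd\mu(t)
  \label{eq:weights}
\end{equation}
are finite and positive definite for every \(S\in\SPD^n\). Let
\(F:\SPD^n\to\mathbb R\) satisfy, for all \(S,T\),
\begin{equation}
  F(T)-F(S)
  =\int_{(c,\infty)}\log\frac{\det(T+Z)}{\det(S+Z)}\,\dd\mu
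  +\int_{(0,c]}\log\frac{\det(T^{-1}+Z^{-1})}{\det(S^{-1}+Z^{-1})}\,\dd\mu.
  \label{eq:mixture}
\end{equation}
Then \(G=K^+(S)^{-1}\#K^-(S)\) satisfies, for every \(T\in\SPD^n\),
\begin{equation}
  2F(G)\le F(S)+F(T)-\tr\bigl[K^+(S)(S-G)S^{-1}(S-G)\bigr].
  \label{eq:three-point}
\end{equation}
\end{theorem}

The trace term is nonnegative. The choice \(T=G\) gives the usual descent
estimate of majorization--minimization. The theorem allows every other \(T\)
as well, in particular the unknown solution.

\subsection{Action-fiber specialization}

\begin{proposition}[Ordered form of the action Lagrangian]
\label{prop:split}
For every \(\lambda\in\mathbb R\), the function \(F=f_\lambda\) satisfies the
hypotheses of \cref{thm:engine} with
\begin{equation}
  Z(t)=tI+N\bigl(M^{-1}-(M+tI)^{-1}\bigr)N^\top,
  \qquad \dd\mu=\frac{\dd t}{t},
  \qquad c=e^\lambda.
  \label{eq:curve}
\end{equation}
With \(P=P(S)\), the weights \eqref{eq:weights} are
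\begin{equation}
  K^+_\lambda(S)=\bigl[P^{-1}\log(I+e^{-\lambda}P)\bigr]_{22},
  \qquad
  K^-_\lambda(S)=S\bigl[P^{-1}\log(I+e^{\lambda}P^{-1})\bigr]_{22}S.
  \label{eq:closed}
\end{equation}
\end{proposition}

One eigendecomposition of \(P\) therefore gives both weights, and no quadrature
is needed. Define
\begin{equation}
  \boxed{\Gm_\lambda(S)=K^+_\lambda(S)^{-1}\#K^-_\lambda(S).}
  \label{eq:update}
\end{equation}
By \cref{thm:engine,prop:split},
\begin{equation}
  f_\lambda(\Gm_\lambda(S))\le\tfrac12f_\lambda(S)+\tfrac12f_\lambda(T)
  \qquad(S,T\in\SPD^n,\ \lambda\in\mathbb R).
  \label{eq:half}
\end{equation}
If the determinant constraint is dropped from \eqref{eq:problem}, the
closed-form map \(\Gm_0\) already halves the gap at every step. With the
constraint, it remains to choose \(\lambda\).

\section{A Certified Solver with a Radius-Free Rate}
\label{sec:solver}

\subsection{Balanced iteration and nonasymptotic complexity}

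We choose the multiplier so that the update preserves the determinant. For
\(P=P(S)\), this is the scalar equation
\begin{equation}
  \det\bigl[P^{-1}\log(I+e^{-\lambda}P)\bigr]_{22}
  =\det\bigl[P^{-1}\log(I+e^{\lambda}P^{-1})\bigr]_{22}.
  \label{eq:balance}
\end{equation}

\begin{theorem}[Global gap halving]
\label{thm:main}
Let \(1\le m<d\) and \(A^\top B\in\SPD^m\). For every \(S\in\SPD^n\), equation
\eqref{eq:balance} has a unique root \(\lambda(S)\). From any feasible \(S_0\),
define
\begin{equation}
  S_{k+1}=\Gm_{\lambda(S_k)}(S_k),
  \label{eq:iteration}
\end{equation}
and put \(P_k=P(S_k)\), \(\Delta_k=\Delta(S_k)\), and \(D_0=\dai(I,P_0)\).
Then \(P_k\succ0\), \(P_kA=B\), \(\det P_k=1\), and
\begin{equation}
  \boxed{\Delta_{k+1}\le\tfrac12\Delta_k\qquad\text{for every }k\ge0.}
  \label{eq:halving}
\end{equation}
Consequently, with \(L_0=\psi(D_0/\sqrt2)\),
\begin{equation}
  \Delta_k\le\frac{D_0^2}{2}\,2^{-k},
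  \qquad
  \dai(P_k,P_\star)\le D_0\,2^{-k/2},
  \qquad
  g(S_k)\le\sqrt{L_0}\,D_0\,2^{-k/2}.
  \label{eq:rates}
\end{equation}
The observed decrease \(\delta_k=f(S_k)-f(S_{k+1})\) gives the certificates
\begin{equation}
  \delta_k\le\Delta_k\le2\delta_k,
  \qquad
  \dai(P_{k+1},P_\star)\le\sqrt{2\delta_k}.
  \label{eq:certificates}
\end{equation}
For the standard initializer \(S_0=(\det M)^{-1/n}I\) we have
\(D_0\le2\Cost\) and
\begin{equation}
  \dai(I,P_k)^2\le(1+3\cdot2^{-k})\,\Cost^2,
  \qquad
  \dai(P_k,P_\star)^2\le3\cdot2^{-k}\,\Cost^2.
  \label{eq:relative}
\end{equation}
\end{theorem}

The three bounds in \eqref{eq:rates} are those of
\citet[Theorem~7]{li2026} with \(1/2\) in place of \(q_0\). When \(L_0<2\), the
factor \(q_0\) is the smaller one. Both methods decrease \(f\), so following
each step of \eqref{eq:iteration} by one step of Li's method contracts the gap
by \(q_0/2\) in every regime.

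\subsection{Explicit multiplier search and spectral-arithmetic cost}
\label{sec:bracket}

An operation count must also pay for solving \eqref{eq:balance}. The next
scheme avoids that equation by refining the multiplier and the controller
together.

If \(y(X)<0<y(Y)\), the geodesic from \(X\) to \(Y\) contains the feasible point
\[
  \mix(X,Y)=X\#_\theta Y,
  \qquad
  \theta=\frac{-y(X)}{y(Y)-y(X)}.
\]
The scheme stores a feasible point \(S\), a lower bound \(v\) for \(f_\star\),
an interval \([\lambda_-,\lambda_+]\), and two witnesses \(S_-,S_+\) on opposite
sides of the constraint. Let \(S_0\) be feasible. If \(D_0=0\), then \(S_0\) is
optimal. Otherwise initialize
\begin{equation}
  S=S_0,\qquad v=0,\qquad
  S_\pm=e^{\pm D_0/\sqrt n}S_0,\qquad
  \lambda_\pm=\pm2D_0/\sqrt n.
  \label{eq:init}
\end{equation}
One round consists of the following four steps.
\begin{enumerate}[leftmargin=*,itemsep=0.2em]
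  \item Compute \(h=f(S)-v\), \(w=\lambda_+-\lambda_-\),
  \(\lambda=(\lambda_-+\lambda_+)/2\), and \(G=\Gm_\lambda(\Gm_\lambda(S))\).
  \item Let \(\bar G\) be \(\mix(S_-,G)\), \(G\), or \(\mix(G,S_+)\), according
  as \(y(G)\) is positive, zero, or negative.
  \item If \(f_\lambda(G)\ge v+\frac5{14}h\), increase \(v\) by \(h/7\).
  Otherwise:
  \begin{itemize}[itemsep=0em]
    \item if \(w\,y(G)>h\), replace \(S_+\) by \(G\) and decrease \(\lambda_+\)
    by \(w/7\);
    \item if \(w\,y(G)<-h\), replace \(S_-\) by \(G\) and increase
    \(\lambda_-\) by \(w/7\).
  \end{itemize}
  \item If \(f(\bar G)<f(S)\), replace \(S\) by \(\bar G\).
\end{enumerate}

\begin{theorem}[Explicit certified solver]
\label{thm:bracket}
After \(k\) rounds the point \(S\) is feasible, and the observable number
\(h_k=f(S)-v\) satisfies
\begin{equation}
  \tfrac12\dai(P(S),P_\star)^2\le\Delta(S)\le h_k
  \le2^{1/3}D_0^2\,(6/7)^{2k/3}.
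  \label{eq:bracket-rate}
\end{equation}
Let \(r=\operatorname{rank}[A,B]\le2m\). From the standard initializer, each
round costs \(O(r^3)\) after \(O(dm^2)\) preprocessing. A feasible controller
with certified error at most \(\varepsilon\) is thus obtained, in implicit form,
in
\begin{equation}
  \boxed{O\bigl(dm^2+r^3\log(2+\Cost/\varepsilon)\bigr)}
  \label{eq:cost}
\end{equation}
spectral-arithmetic operations. Error at most \(\varepsilon\Cost\) takes
\(O(\log(2+1/\varepsilon))\) rounds. All implied constants are absolute.
\end{theorem}

For large \(D_0\), the corresponding bound in \citet[Corollary~2]{li2026} has
order \(dm^2+r^3D_0\log(D_0/\varepsilon)\).

\subsection{Newton finishing}

The same rounds reach the region of quadratic convergence described by
\citet{hirai2023} in logarithmic time.

\begin{corollary}[Doubly logarithmic dependence on accuracy]
\label{cor:newton}
Let \(0<\varepsilon\le1/4\) and start from the standard initializer. Controller
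error at most \(\varepsilon\) is reached by \(O(\log(2+D_0))\) rounds followed
by \(\lceil\log_2\log_2(1/\varepsilon)\rceil\) Riemannian Newton steps. Each
Newton step costs \(O(r^6)\).
\end{corollary}

\section{Sharpness and Separation from Gradient Schemes}
\label{sec:sharp}

A single family of instances gives all our lower bounds. For
\(\tau_1,\dots,\tau_p>0\), take \(m=2p\), \(d=2m\), and
\begin{equation}
  \Theta=\diag(\tau_1,\tau_1,\dots,\tau_p,\tau_p),
  \qquad
  A=\begin{pmatrix}I\\0\end{pmatrix},
  \qquad
  B=\begin{pmatrix}\sech\Theta\\\tanh\Theta\end{pmatrix}.
  \label{eq:family}
\end{equation}
The points
\(S(z)=\cosh\Theta\,\diag(e^{z_1},e^{-z_1},\dots,e^{z_p},e^{-z_p})\), for
\(z\in\mathbb R^p\), form a flat totally geodesic subset of the feasible set.
\Cref{app:sharp} shows that \(S_\star=S(0)\), that
\(\Cost^2=4\sum_i\tau_i^2\), and that the Riemannian gradient is tangent to this
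flat. Write \(\Gamma(z)\) for the gradient in the coordinate \(z\).

On the flat, exponential maps, logarithms, and parallel transport are
Euclidean. A \emph{prescribed-coefficient scheme} is an iteration
\begin{equation}
  z^{j+1}=z^0-\sum_{i=0}^j\eta_{ji}\Gamma(z^i)
  \label{eq:scheme}
\end{equation}
whose real coefficients depend arbitrarily on the instance and continuously on
\(z^0\in\mathbb R^p\). This covers step-size schedules and momentum with preset
parameters. The method of \citet{li2026} is the constant-step case
\(\eta_{ji}=1/L_0\).

\begin{proposition}[Sharpness and lower bounds]
\label{prop:sharp}
The following hold in the family \eqref{eq:family}.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0.2em]
  \item For \(p=1\), the supremum of \(\Delta_1/\Delta_0\) for the iteration
  \eqref{eq:iteration}, over \(\tau_1>0\) and \(S_0=S(z)\) with \(z\ne0\),
  equals \(1/2\).
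  \item For \(p=2\) and \((\tau_1,\tau_2)=(\tau,1)\) with \(\tau\ge5\), every
  constant-step scheme \eqref{eq:scheme} satisfies
  \[
    \limsup_{z^0\to0}\Delta_k/\Delta_0\ge(1-5/\tau)^{2k}
    \qquad(k\ge1).
  \]
  \item For each \(k\ge1\) there is an instance with \(p=k+1\) and
  \(\Cost\le200k^{5/2}\) on which every scheme \eqref{eq:scheme} satisfies
  \(\limsup_{z^0\to0}\Delta_k/\Delta_0>3/4\).
\end{enumerate}
\end{proposition}

Since \(D_0\to\Cost\) as \(z^0\to0\), part (b) shows that the radius dependence
in \eqref{eq:old} has the correct order for that method. Part (c) shows that
preset momentum cannot give a radius-free rate either.

\section{Multi-Secant Recovery with a Fixed Inner Budget}
\label{sec:recovery}

\citet[Theorem~8]{li2026} identifies the inverse shape
\(X_\star=(\det H)^{1/d}H^{-1}\) of a Hessian \(H\in\SPD^d\) by exact
projections onto nested fibers
\[
  \mathscr C_k=\{X\succ0:\det X=1,\ XA_k=B_k\}\ni X_\star,
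\]
where each \(A_k\) has full column rank less than \(d\). Exact projections
satisfy a Pythagorean inequality. The relative bound \eqref{eq:relative}
extends that inequality to a number of inner steps fixed in advance.

Let \(X_0\succ0\) have determinant one. Congruence by \(X_{k-1}^{-1/2}\) turns
the projection of \(X_{k-1}\) onto \(\mathscr C_k\) into \eqref{eq:problem} with
data \((X_{k-1}^{1/2}A_k,\,X_{k-1}^{-1/2}B_k)\). Run \(j\) steps of
\eqref{eq:iteration} on these data from the standard initializer, and undo the
congruence to obtain \(X_k\).

\begin{corollary}[Pythagorean inequality with finitely many inner steps]
\label{cor:recovery}
Put \(\eta=\sqrt3\,2^{-j/2}\). Then \(X_k\in\mathscr C_k\) and
\begin{equation}
  \dai(X_k,X_\star)^2+\dai(X_{k-1},X_k)^2
  \le(1+\eta+2\eta^2)\,\dai(X_{k-1},X_\star)^2.
  \label{eq:pyth}
\end{equation}
For \(K\) outer rounds, the choice \(j=\lceil\log_2(12K^2)\rceil\) gives, for
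every \(H\),
\[
  \sum_{k=1}^K\dai(X_{k-1},X_k)^2\le e\,\dai(X_0,X_\star)^2.
\]
\end{corollary}

\section{Discussion}
\label{sec:discussion}

\paragraph{Where the action structure enters.}
Concavity of the log-determinant gives descent for any mixture of the form
\eqref{eq:mixture}. The factor \(1/2\) uses one further fact: the single matrix
\(Z(c)\) separates the two halves of the mixture in the Loewner order. The two
error terms can then be bounded at the same matrix, where they combine exactly.
The constraint \(PA=B\) supplies this ordering through \eqref{eq:curve}. A
general sum of squared distances has no such ordering, and we make no claim for
it.

\paragraph{Limitations.}
Our bounds count exact spectral operations and do not address rounding or bit
complexity. The factor \(1/2\) assumes the exact root of \eqref{eq:balance}.
The explicit scheme has the weaker factor \((6/7)^{2/3}<0.91\) per round, which
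we have not tried to make optimal. \Cref{prop:sharp} does not cover line
searches, and it does not show that \(1/2\) is best among all algorithms.

\section*{Reproducibility Statement}

All results are proved in the appendices from the cited facts stated in the
text. None relies on numerical evidence.

\section*{Broader Impact Statement}

This work analyzes a matrix algorithm. It involves no data or deployed system.

\appendix
\crefalias{section}{appendix}

\section{Proofs for Ordered Splitting}
\label{app:splitting}

\subsection{Two matrix lemmas}

For \(S,T,G,Z\in\SPD^n\), define the symmetric matrix
\[
  Y(S,T,G;Z)=S+T-2G-(T-G)(T+Z)^{-1}(T-G).
\]

\begin{lemma}[One-sided bound]
\label{lem:one-sided}
If \(Z\succeq Z_0\succ0\), then
\[
  \log\det(S+Z)+\log\det(T+Z)-2\log\det(G+Z)
  \ge\tr\bigl[(S+Z)^{-1}Y(S,T,G;Z_0)\bigr].
\]
\end{lemma}

\begin{proof}
Let \(R=(G+Z)(T+Z)^{-1}(G+Z)\), which is SPD. The left side equals
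\(\log\det(S+Z)-\log\det R\). By concavity of \(\log\det\), it is at least
\(\tr[(S+Z)^{-1}(S+Z-R)]\). Substituting \(G+Z=(T+Z)-(T-G)\) gives
\[
  R=(T+Z)-2(T-G)+(T-G)(T+Z)^{-1}(T-G),
\]
so \(S+Z-R=Y(S,T,G;Z)\). Finally, \((T+Z)^{-1}\preceq(T+Z_0)^{-1}\) implies
\(Y(S,T,G;Z)\succeq Y(S,T,G;Z_0)\).
\end{proof}

\begin{lemma}[Cancellation under inversion]
\label{lem:cancel}
For all \(S,T,G,Z\in\SPD^n\),
\[
  Y(S,T,G;Z)+G\,Y(S^{-1},T^{-1},G^{-1};Z^{-1})\,G=(S-G)S^{-1}(S-G).
\]
\end{lemma}

\begin{proof}
The Woodbury identity gives
\begin{equation}
  T^{-1}(T^{-1}+Z^{-1})^{-1}T^{-1}=T^{-1}-(T+Z)^{-1}.
  \label{eq:woodbury}
\end{equation}
Also \(G(T^{-1}-G^{-1})=-(T-G)T^{-1}\). Hence
\begin{align*}
  G\,Y(S^{-1},T^{-1},G^{-1};Z^{-1})\,G
  ={}&GS^{-1}G+GT^{-1}G-2G\\
  &-(T-G)T^{-1}(T-G)+(T-G)(T+Z)^{-1}(T-G).
\end{align*}
Adding \(Y(S,T,G;Z)\) cancels the term containing \(Z\). Since
\((T-G)T^{-1}(T-G)=T-2G+GT^{-1}G\), the terms containing \(T\) cancel as well.
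What remains is \(S-2G+GS^{-1}G=(S-G)S^{-1}(S-G)\).
\end{proof}

\subsection{The three-point inequality}

\begin{proof}[Proof of \cref{thm:engine}]
By concavity, the first integrand in \eqref{eq:mixture} lies between
\(\tr[(T+Z)^{-1}(T-S)]\) and \(\tr[(S+Z)^{-1}(T-S)]\). The second has the same
bounds with \(S,T,Z\) inverted. The weights are finite, so both integrals
converge absolutely.

Write \(K^\pm=K^\pm(S)\) and
\[
  Y^+=Y(S,T,G;Z(c)),
  \qquad
  Y^-=Y(S^{-1},T^{-1},G^{-1};Z(c)^{-1}).
\]
Expand \(F(S)-F(G)\) and \(F(T)-F(G)\) by \eqref{eq:mixture} and add them. For
\(t>c\) we have \(Z(t)\succeq Z(c)\), so \cref{lem:one-sided} applies. For
\(t\le c\) we have \(Z(t)^{-1}\succeq Z(c)^{-1}\), so it applies to the inverses.
The matrices \(Y^\pm\) do not depend on \(t\), and integration gives
\[
  F(S)+F(T)-2F(G)\ge\tr(K^+Y^+)+\tr(K^-Y^-).
\]
By the definition of \(G\), we have \(K^-=GK^+G\). The right side is therefore
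\(\tr[K^+(Y^++GY^-G)]\). By \cref{lem:cancel}, this equals
\(\tr[K^+(S-G)S^{-1}(S-G)]\).
\end{proof}

\subsection{The action Lagrangian}

\begin{proof}[Proof of \cref{prop:split}]
The matrix \((M+tI)^{-1}\) decreases in \(t\) and is at most \(M^{-1}\). Thus
\(Z(t)\) is positive definite and increasing. By \eqref{eq:chart}, the Schur
complement of the upper left block of \(P+tI\) is \(S+Z(t)\). It follows that
\begin{gather}
  \det(P+tI)=\det(M+tI)\det(S+Z(t)),
  \label{eq:schur-det}\\
  [(P+tI)^{-1}]_{22}=(S+Z(t))^{-1},
  \qquad
  [P^{-1}]_{22}=S^{-1}.
  \label{eq:schur-inv}
\end{gather}
For \(x>0\),
\begin{equation}
  \int_c^\infty\frac1{x+t}\frac{\dd t}t=\frac{\log(1+x/c)}x,
  \qquad
  \int_0^c\Bigl(\frac1x-\frac1{x+t}\Bigr)\frac{\dd t}t=\frac{\log(1+c/x)}x.
  \label{eq:scalar}
\end{equation}
By \eqref{eq:woodbury},
\((S^{-1}+Z^{-1})^{-1}=S\bigl(S^{-1}-(S+Z)^{-1}\bigr)S\). Apply
\eqref{eq:scalar} to \(P\), take the \(22\) block, and use
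\eqref{eq:schur-inv}. This gives \eqref{eq:closed}. In particular, both weights
are finite and positive definite.

To verify \eqref{eq:mixture}, consider the convergent integrals
\[
  J(x)=\int_c^\infty\log(1+x/t)\frac{\dd t}t
  +\int_0^c\log(1+t/x)\frac{\dd t}t.
\]
By \eqref{eq:scalar},
\(xJ'(x)=\log(1+x/c)-\log(1+c/x)=\log x-\lambda\). So \(J(x)\) differs from
\(\tfrac12\log^2x-\lambda\log x\) by a constant. Summing over the eigenvalues
of \(P\) gives
\[
  f_\lambda(S)=\text{const}
  +\int_c^\infty\log\det(I+P/t)\frac{\dd t}t
  +\int_0^c\log\det(I+tP^{-1})\frac{\dd t}t.
\]
From \eqref{eq:schur-det} and \(\det P=\det M\det S\),
\begin{align*}
  \det(I+P/t)&=t^{-d}\det(M+tI)\,\det(S+Z(t)),\\
  \det(I+tP^{-1})&=\frac{\det(M+tI)\det Z(t)}{\det M}\,
  \det(S^{-1}+Z(t)^{-1}).
\end{align*}
The prefactors do not depend on \(S\). They cancel inside the integrals when
we form \(f_\lambda(T)-f_\lambda(S)\), which proves \eqref{eq:mixture}.
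\end{proof}

\section{Proofs for the Solver and Recovery Bounds}
\label{app:solver}

\subsection{The balanced iteration}

\begin{proof}[Proof of \cref{thm:main}]
The proof has three steps.

\paragraph{Step 1: the multiplier.}
As \(\lambda\) increases, the SPD block on the left of \eqref{eq:balance}
strictly decreases in the Loewner order, and the block on the right strictly
increases. The left block is the larger one when \(e^\lambda I\prec P\), and
the smaller one when \(e^\lambda I\succ P\). By continuity there is exactly one
root. Since
\[
  (\det\Gm_\lambda(S))^2=\frac{\det K^-_\lambda(S)}{\det K^+_\lambda(S)},
\]
formula \eqref{eq:closed} shows that \eqref{eq:balance} is equivalent to
\(\det\Gm_\lambda(S)=\det S\). All iterates are therefore feasible.

\paragraph{Step 2: rates and certificates.}
Apply \eqref{eq:half} with \(S=S_k\), \(T=S_\star\), and
\(\lambda=\lambda(S_k)\). The function \(y\) vanishes at \(S_k\), \(S_{k+1}\),
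and \(S_\star\). Thus \(f(S_{k+1})\le\tfrac12f(S_k)+\tfrac12f_\star\), which is
\eqref{eq:halving}.

The value rate follows from \(\Delta_0\le f(S_0)=D_0^2/2\), and the distance
rate then follows from \eqref{eq:growth}. Since \(f(S_k)\le f(S_0)\), we may use
\eqref{eq:smooth} with \(D=D_0\), which gives the residual rate. Next,
\(\delta_k=\Delta_k-\Delta_{k+1}\) lies in \([\Delta_k/2,\Delta_k]\). In
particular \(\Delta_{k+1}\le\delta_k\). With \eqref{eq:growth}, this proves
\eqref{eq:certificates}.

\paragraph{Step 3: the standard initializer.}
Let \(S_0=\rho I\) with \(\rho=(\det M)^{-1/n}\). Feasibility of \(S_\star\)
gives \(\log\rho=\frac1n\tr\log S_\star\), so
\[
  \dai(S_0,S_\star)=\fro{\log S_\star-(\log\rho)I}\le\fro{\log S_\star}.
\]
Let \(p_1\ge\dots\ge p_d\) be the eigenvalues of \(P_\star^{-1}\), and
\(s_1\ge\dots\ge s_n\) those of its principal submatrix \(S_\star^{-1}\). Cauchy
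interlacing gives \(p_{i+m}\le s_i\le p_i\). Let \(j\) be the number of
\(s_i\) that are at least one. Then \(\log^2s_i\le\log^2p_i\) for \(i\le j\),
and \(\log^2s_i\le\log^2p_{i+m}\) for \(i>j\). The indices on the right are
distinct, so \(\fro{\log S_\star}\le\fro{\log P_\star}=\Cost\).

The triangle inequality now gives \(D_0\le2\Cost\), and hence
\(\Delta_0\le\frac32\Cost^2\). Together with \eqref{eq:halving} and
\eqref{eq:growth}, this proves \eqref{eq:relative}.
\end{proof}

\subsection{The explicit scheme}

\begin{proof}[Proof of \cref{thm:bracket}]
We show that the product \(hw\) contracts and that \(w\) controls \(h\). We use
one fact repeatedly. Because \(\mix(X,Y)\) is feasible, geodesic convexity
gives, for every \(\lambda\),
\begin{equation}
  f(\mix(X,Y))\le(1-\theta)f_\lambda(X)+\theta f_\lambda(Y).
  \label{eq:mix}
\end{equation}

\paragraph{Step 1: invariants.}
We claim that between rounds
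\begin{equation}
\begin{gathered}
  y(S)=0,\qquad y(S_-)<0<y(S_+),\qquad v\le f_\star,\\
  f_{\lambda_-}(S_-)\le v,\qquad f_{\lambda_+}(S_+)\le v,\qquad
  f(S)\le f(\mix(S_-,S_+)).
\end{gathered}
\label{eq:invariants}
\end{equation}
For \eqref{eq:init} we have \(y(S_\pm)=\pm\sqrt nD_0\) and
\(\dai(S_\pm,S_0)=D_0\). The triangle inequality gives
\(f(S_\pm)\le2D_0^2=\lambda_\pm y(S_\pm)\). Also \(\mix(S_-,S_+)=S_0\). So
\eqref{eq:invariants} holds initially.

\paragraph{Step 2: the width controls the gap.}
Assume \eqref{eq:invariants}, and write \(a=-y(S_-)>0\) and \(b=y(S_+)>0\). The
differential of \(y\) never vanishes, so \(S_\star\) is a critical point of
\(f_{\lambda_\star}\) for some \(\lambda_\star\in\mathbb R\). For every
\(T\in\SPD^n\),
\[
  |y(T)|=\bigl|\tr\log(S_\star^{-1/2}TS_\star^{-1/2})\bigr|
  \le\sqrt n\,\dai(T,S_\star).
\]
Strong convexity therefore gives
\(f_{\lambda_\star}(T)\ge f_\star+y(T)^2/(2n)\). On the other hand,
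\[
  f_{\lambda_\star}(S_+)=f_{\lambda_+}(S_+)+(\lambda_+-\lambda_\star)b
  \le f_\star+(\lambda_+-\lambda_\star)b.
\]
Hence \(b\le2n(\lambda_+-\lambda_\star)\). In the same way,
\(a\le2n(\lambda_\star-\lambda_-)\). Thus \(0<a+b\le2nw\). Now apply
\eqref{eq:mix} with \(\lambda=0\) and \(\theta=a/(a+b)\):
\[
  f(S)\le\frac b{a+b}(v-\lambda_-a)+\frac a{a+b}(v+\lambda_+b)
  =v+\frac{ab}{a+b}\,w\le v+\frac{a+b}4\,w.
\]
We conclude that
\begin{equation}
  0\le h\le nw^2/2.
  \label{eq:width}
\end{equation}

\paragraph{Step 3: one round.}
Primes denote values after the round. Neither \(h\) nor \(w\) can increase.
Two applications of \eqref{eq:half} with \(T=S_\star\) give
\begin{equation}
  f_\lambda(G)\le\tfrac14f(S)+\tfrac34f_\star.
  \label{eq:quarter}
\end{equation}
There are three cases.
\begin{enumerate}[label=(\roman*),leftmargin=*]
  \item Suppose \(f_\lambda(G)\ge v+\frac5{14}h\). Substituting \(f(S)=v+h\) in
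  \eqref{eq:quarter} gives \(f_\star\ge v+h/7=v'\). So the new lower bound is
  valid and \(h'\le\frac67h\). Raising \(v\) preserves the two witness
  inequalities.

  \item Suppose \(f_\lambda(G)<v+\frac5{14}h\) and \(w|y(G)|>h\). Then
  \(w'=\frac67w\). If \(y(G)>0\), the new endpoint is
  \(\lambda_+'=\lambda+\frac5{14}w\), and
  \[
    f_{\lambda_+'}(G)=f_\lambda(G)-\tfrac5{14}w\,y(G)<v.
  \]
  So \(G\) is a valid witness. If \(y(G)<0\), the same computation applies with
  \(\lambda_-'=\lambda-\frac5{14}w\).

  \item Suppose \(f_\lambda(G)<v+\frac5{14}h\) and \(w|y(G)|\le h\). At both
  endpoints,
  \[
    f_{\lambda_\pm}(G)\le f_\lambda(G)+\tfrac12w|y(G)|\le v+\tfrac67h.
  \]
  Use \eqref{eq:mix} with \(\lambda_-\) if \(y(G)>0\), and with \(\lambda_+\) if
  \(y(G)<0\). The witness inequalities then give \(f(\bar G)\le v+\frac67h\). If
  \(y(G)=0\), the same bound is immediate. Thus \(h'\le\frac67h\).
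\end{enumerate}
The point \(S\) stays feasible and \(f(S)\) never increases. Whenever a witness
is replaced, \(\bar G\) is the mix of the new pair, so the last step of the
round restores the last invariant. Hence \eqref{eq:invariants} persists, and
\(h'w'\le\frac67hw\) in every case.

\paragraph{Step 4: the rate.}
We have \(h_0=D_0^2/2\) and \(w_0=4D_0/\sqrt n\). By \eqref{eq:width},
\[
  h_k^3\le\frac n2(h_kw_k)^2\le\frac n2(h_0w_0)^2(6/7)^{2k}
  =2D_0^6(6/7)^{2k}.
\]
Together with \(v\le f_\star\) and \eqref{eq:growth}, this proves
\eqref{eq:bracket-rate}.

\paragraph{Step 5: the cost.}
We use the active subspace of \citet{li2026}. Put \(q=d-r\), and choose \(V\) so
that its last \(q\) columns are orthogonal to the columns of \(A\) and \(B\).
Then the last \(q\) rows of \(N\) vanish. If \(S=S_a\oplus\beta I_q\), it
follows that \(P(S)=P_a\oplus\beta I_q\) with \(P_a\) of order \(r\). Blocks of
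order zero are omitted.

The standard initializer and the initial witnesses have this form. The form is
preserved by \eqref{eq:closed} and by weighted geometric means. A round
therefore uses a bounded number of matrix operations of order at most \(r\),
and a bounded number of scalar operations.

The first \(r\) columns \(E\) of \([U,V]\), together with \(M\) and the nonzero
rows of \(N\), cost \(O(dm^2)\) by thin QR factorizations. The other columns are
never formed. In the original basis the output is
\(EP_aE^\top+\beta(I-EE^\top)\). Stop when \(2h_k\le\varepsilon^2\). Then
\eqref{eq:bracket-rate} and \(D_0\le2\Cost\) give \eqref{eq:cost}. For relative
error, use the tolerance \(\varepsilon D_0/2\le\varepsilon\Cost\).
\end{proof}

\subsection{Newton finishing and nested recovery}

\begin{proof}[Proof of \cref{cor:newton}]
Let \(\mathcal M\) be the set of feasible matrices of the form
\(S_a\oplus\beta I_q\). It is a closed totally geodesic submanifold of dimension
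\(O(r^2)\). It contains the iterates of the explicit scheme, and hence their
limit \(S_\star\). If it is a single point, there is nothing to prove. We apply
Newton's method to \(f|_{\mathcal M}\). Let \(\nu\) be the Newton decrement,
that is, the norm of the gradient in the inverse-Hessian metric.

We use two results of \citet{hirai2023}. Their Theorem~1.4 states that
\(\dai(I,\cdot)^2\) is \(2\)-self-concordant. So
\(\tfrac12\dai(I,\cdot)^2\) is \(1\)-self-concordant, as is its restriction to
a totally geodesic submanifold. Their Theorem~1.2 concerns a closed
\(1\)-self-concordant function with positive definite Hessian. It states that a
Newton step from a point with \(\nu<1\) gives \(\nu_+\le(\nu/(1-\nu))^2\).

Put \(L_1=\psi((D_0+1)/\sqrt2)\). After \(O(\log(2+D_0))\) rounds we have
\(h\le1/(32L_1^2)\). The Hessian is at least the identity, so
\eqref{eq:smooth} gives \(\nu_0\le g\le1/(4\sqrt{L_1})\le1/4\). Then
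\(\nu_{j+1}\le2\nu_j^2\), and by induction \(\nu_j\le\nu_0\,2^{1-2^j}\).

The \(j\)-th Newton step has length at most \(\nu_j\), so the total length is at
most \(1/2\). All Newton iterates thus satisfy \(\dai(I,P)\le D_0+1\), and their
Hessians are bounded by \(L_1\). By strong convexity, the distance to
\(S_\star\) is at most the gradient norm, which is at most
\(\sqrt{L_1}\,\nu_j\le2^{-2^j}\).

The Hessian is obtained from an eigendecomposition of \(P_a\) by the
divided-difference formula for derivatives of matrix functions. Assembling and
solving the Newton system, of order \(O(r^2)\), costs \(O(r^6)\).
\end{proof}

\begin{proof}[Proof of \cref{cor:recovery}]
Feasibility follows from \cref{thm:main}. Let \(\widehat X\) be the exact
projection of \(X_{k-1}\) onto \(\mathscr C_k\). Put
\(a=\dai(X_{k-1},\widehat X)\) and \(b=\dai(\widehat X,X_\star)\). Applied to the
transformed instance, \eqref{eq:growth} gives
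\(a^2+b^2\le\dai(X_{k-1},X_\star)^2\). By \eqref{eq:relative},
\[
  \dai(X_{k-1},X_k)^2\le(1+\eta^2)a^2,
  \qquad
  \dai(X_k,\widehat X)\le\eta a.
\]
The left side of \eqref{eq:pyth} is therefore at most
\[
  (b+\eta a)^2+(1+\eta^2)a^2\le(1+\eta+2\eta^2)(a^2+b^2).
\]
For the stated \(j\) we have \(\eta\le1/(2K)\), so the factor is at most
\(1+1/K\). The quantity
\(\dai(X_k,X_\star)^2+\sum_{i\le k}\dai(X_{i-1},X_i)^2\) thus grows by at most
\(1+1/K\) per round. The bound \((1+1/K)^K\le e\) completes the proof.
\end{proof}

\section{Proof of Sharpness and Separation}
\label{app:sharp}

\begin{proof}[Proof of \cref{prop:sharp}]
In \eqref{eq:family} we may take \([U,V]=I\), so \(M=\sech\Theta\) and
\(N=\tanh\Theta\). For diagonal \(S\), a permutation turns \(P(S)\) into a
direct sum of \(2\times2\) blocks.

\paragraph{One block.}
Consider a block with parameter \(\tau\) and Schur complement
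\(s=e^z\cosh\tau\). Its determinant is \(e^z\) and its trace is
\((1+e^z)\cosh\tau\). Its eigenvalues are therefore \(e^{x_\pm(z)}\), where
\[
  x_\pm(z)=z/2\pm\omega(z),
  \qquad
  \cosh\omega(z)=\cosh\tau\cosh(z/2),
  \qquad \omega>0.
\]
The block contributes the even function \(\phi_\tau(z)=z^2/4+\omega(z)^2\) to
\(f\). From \(\omega'=\tfrac12\tanh(z/2)\coth\omega\) we obtain
\[
  \phi_\tau(0)=\tau^2,
  \qquad
  \phi_\tau'(0)=0,
  \qquad
  \phi_\tau''(0)=\chi(\tau):=\tfrac12(1+\tau\coth\tau).
\]

The Euclidean gradient of \(f\) is \([P^{-1}\log P]_{22}\), which is diagonal
when \(S\) is diagonal. At \(S(z)\), the whitened Riemannian gradient is thus
the diagonal matrix with entries \(\pm\phi'_{\tau_i}(z_i)\). It is tangent to
the flat, with \(\Gamma(z)_i=\phi'_{\tau_i}(z_i)\), and it vanishes at \(z=0\).
Hence \(S_\star=S(0)\), \(\Cost^2=4\sum_i\tau_i^2\), and
\(\Delta(S(z))=2\sum_i(\phi_{\tau_i}(z_i)-\tau_i^2)\).

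\paragraph{Part (a).}
In one block, \(\dd P/\dd z=s\,e_2e_2^\top\). First-order eigenvalue
perturbation then gives, for any function \(u\),
\[
  s\,[P^{-1}u(P)]_{22}=\sum_\pm x_\pm'(z)\,u(e^{x_\pm(z)}).
\]
By \eqref{eq:closed}, \(sK_0^+=\alpha(z)\) and \(K_0^-/s=\beta(z)\), where
\[
  \alpha(z)=\sum_\pm x_\pm'\log(1+e^{x_\pm}),
  \qquad
  \beta(z)=\sum_\pm x_\pm'\log(1+e^{-x_\pm}).
\]
The symmetry \(x_\pm(-z)=-x_\mp(z)\) gives \(\alpha(-z)=\beta(z)\). For \(p=1\)
it follows that
\[
  \Gm_0(S(z))=S(z^+),
  \qquad
  z^+=z+\tfrac12\log\frac{\beta(z)}{\alpha(z)}.
\]
This point is feasible, so \(\lambda(S(z))=0\).

Let \(\tau\to\infty\). Locally uniformly in \(z\), we have
\(\omega=\tau+\log\cosh(z/2)+o(1)\) and \(\omega'\to\tfrac12\tanh(z/2)\).
Therefore
\[
  \frac\alpha\tau\to\frac{1+\tanh(z/2)}2,
  \qquad
  \frac\beta\tau\to\frac{1-\tanh(z/2)}2,
  \qquad
  \frac{\phi_\tau(z)-\tau^2}{\tau}\to2\log\cosh(z/2).
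\]
Thus \(\beta/\alpha\to e^{-z}\) and \(z^+\to z/2\). For fixed \(z\ne0\),
\[
  \frac{\Delta_1}{\Delta_0}\longrightarrow
  \frac{\log\cosh(z/4)}{\log\cosh(z/2)}.
\]
This limit tends to \(1/2\) as \(z\to\infty\). The matching upper bound is
\eqref{eq:halving}.

\paragraph{Linearization for parts (b) and (c).}
Write \(\chi_i=\chi(\tau_i)\) and \(\Lambda=\diag(\chi_i)\). Then
\(\Gamma(z)=\Lambda z+o(|z|)\). The coefficients in \eqref{eq:scheme} are
continuous at \(z^0=0\), so induction gives
\[
  z^k=\pi(\Lambda)z^0+o(|z^0|)
\]
for a polynomial \(\pi\) of degree at most \(k\) with \(\pi(0)=1\). Letting
\(z^0\to0\) along each coordinate axis gives
\begin{equation}
  \limsup_{z^0\to0}\Delta_k/\Delta_0\ge\max_i\pi(\chi_i)^2.
  \label{eq:poly}
\end{equation}

\paragraph{Part (b).}
For a constant step, \(\pi(x)=(1-\eta x)^k\) for some \(\eta\in\mathbb R\). We
have \(\chi_1\ge\tau/2\) and \(\chi_2=\chi(1)<5/4\). Hence
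\[
  \max_i|1-\eta\chi_i|\ge\frac{\chi_1-\chi_2}{\chi_1+\chi_2}
  \ge1-\frac{2\chi_2}{\chi_1}\ge1-\frac5\tau,
\]
and \eqref{eq:poly} gives the claim.

\paragraph{Part (c).}
Put \(\kappa=1+16k^2\). The function \(\chi\) takes every value greater than
one. We may therefore choose the \(\tau_i\) so that
\[
  \chi_1,\dots,\chi_{k+1}
  \quad\text{are the extremal points of }\mathsf T_k\text{ rescaled to }
  [2,2\kappa],
\]
where \(\mathsf T_k\) is the Chebyshev polynomial of degree \(k\). Since
\(\tau_i\le2\chi_i\le4\kappa\), we have
\(\Cost\le8\kappa\sqrt{k+1}\le200k^{5/2}\).

Let \(\ell_i\) be the Lagrange basis polynomials for these nodes. The signs of
\(\ell_i(0)\) alternate, as do the values \(\pm1\) of the rescaled Chebyshev
polynomial at the nodes. Hence
\[
  \sum_i|\ell_i(0)|
  =\mathsf T_k\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)
  =\cosh\Bigl(k\operatorname{arcosh}\Bigl(1+\frac1{8k^2}\Bigr)\Bigr)
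  \le\cosh\tfrac12,
\]
where we used \(\operatorname{arcosh}(1+x)\le\sqrt{2x}\). From
\(1=\pi(0)=\sum_i\pi(\chi_i)\ell_i(0)\) we get
\(\max_i\pi(\chi_i)^2\ge\sech^2\tfrac12>3/4\). Now apply \eqref{eq:poly}.
\end{proof}

\section{Closest-Work Comparison}
\label{app:comparison}

\Cref{tab:comparison} compares the guarantees for \eqref{eq:problem} in the same
cost model. Iteration counts are stated for large \(D_0\), small
\(\varepsilon\), and the standard initializer.

\begin{table}[ht]
\centering
\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
& \citet{li2026} & \Cref{thm:main} & \Cref{thm:bracket}\\
\midrule
Linear factor for the gap
& \(1-1/\psi(D_0/\sqrt2)\) & \(1/2\) & \((6/7)^{2/3}\)\\
Steps to error \(\varepsilon\)
& \(O(D_0\log(D_0/\varepsilon))\)
& \(\lceil2\log_2(D_0/\varepsilon)\rceil\)
& \(O(\log(D_0/\varepsilon))\)\\
Steps to error \(\varepsilon\Cost\)
& \(O(D_0\log(1/\varepsilon))\)
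& \(\lceil\log_2(3/\varepsilon^2)\rceil\)
& \(O(\log(1/\varepsilon))\)\\
Work per step
& \(O(r^3)\) & \(O(r^3)\) and the root of \eqref{eq:balance} & \(O(r^3)\)\\
Gap certificate
& \(\Delta_k\le g(S_k)^2/2\)
& \(\delta_k\le\Delta_k\le2\delta_k\)
& \(\Delta(S)\le h_k\)\\
\bottomrule
\end{tabular}
\caption{Guarantees for the canonical action controller. The residual
certificate of \citet{li2026} holds at every feasible point, so it also applies
to our iterates.}
\label{tab:comparison}
\end{table}

\end{document}
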